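# Optimal Rewiring of Noisy Distributed Integral Control on Toric Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tegling and Sandberg showed that measurement noise gives distributed averaging integral control on a toric lattice of $N$ nodes a global error variance of order $N^3$, $N$ and $N^{1/3}$ in dimensions one, two and three. We determine how far this can be improved by moving the communication links, while keeping the control law, the gains and the isomorphism type of the communication graph. If long links are allowed, the optimal scalings are $N\log N$, $\log^2N$ and $1$. They are attained for every lattice size in dimensions two and higher, and on rings for Fibonacci sizes and a set of sizes of density one. The lower bounds need no spatial invariance of the controller, and on the ring they express Roth's discrepancy phenomenon. We also find the optimal dependence on link length, for an explicit family of sizes. Among spatially invariant undirected layers with bounded gains, six neighbors per node are necessary and sufficient to recover both the local and global scalings of static feedback in dimensions up to three. Random relabeling, in contrast, gains at most a constant factor on rings and logarithmic factors in dimension two, with probability close to one.

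## 1. Introduction

The performance of a networked control system depends on how many communication links it has and on where they are placed. A common way to quantify this is through *coherence*, the steady-state variance of the nodal states and its scaling in the network size [2]. For double-integrator lattices with absolute velocity measurements, distributed integral control makes this variance bounded, provided that the measurements are exact [3].

Tegling and Sandberg [1] found that measurement noise reverses this advantage, so that the integral controller scales worse than static feedback. They recovered the static scalings through a vanishing integral gain, a diverging averaging gain, or communication with all nodes in a window of width $L^{2/3}$, where $L$ is the side of the lattice. Their conclusion was that scalable integral control calls for centralization or very high connectivity.

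A distinctive feature of their model is that the communication layer may differ from the physical one. Their noise term has the *product* of the two layers' Fourier symbols in its denominator, and it is large because both symbols are small at the same frequencies. This suggests the question studied here: how much is gained by laying the same communication lattice over the nodes in a different order?

We answer this up to constant factors. For suitable $L$ and $q$, stretching every link to length $q$ reduces the global error from $N^3$ to $N\log N$ on a ring and from $N$ to $\log^2N$ in two dimensions, and makes it bounded in higher dimensions. No relabeling does better. A few additional links remove the remaining gap to static feedback. Like the wide window of [1], these designs use long links and depend on the network size. They also require precision: on a ring, a random relabeling typically retains the scaling $N^3$, and every optimal relabeling is one exchange of two nodes away from a variance of order at least $N^3/\log N$.

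The closest work in control is [1], where both layers are spatially invariant, and [4], whose closed-form expressions take them to be proportional. Consensus under multiplex PI control was studied in [5], and the benefit of long links for consensus is well known [6]. Our lower bounds cover non-commuting layers, to which Fourier diagonalization does not apply.

Several tools are borrowed from the theory of uniform distribution. On the ring, the trace that arises in our analysis is a discrete periodic $L^2$ discrepancy. Its logarithmic lower bound goes back to Roth [7], and its behavior for Fibonacci lattices is known [8, 9]. Bounded continued fractions and averaging over generators are standard for good lattice points [10, 11], and heat kernel positivity was used for discrepancy-type bounds in [12]. Our contribution is to connect such quantities to the closed-loop variance and to solve the resulting design problem in all dimensions.

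Section 2 sets up the problem and Section 3 states the results. Section 4 develops variance bounds for non-commuting layers, which Section 5 applies. A numerical example and a discussion follow in Sections 6 and 7.

## 2. Problem setup

### 2.1 Definitions

The nodes form the torus $\mathbb Z_L^d$, with $N=L^d$ and nearest-neighbor Laplacian $\Lambda$. We write $u\lesssim v$ if $u\le Cv$ for all large $L$, and $u\sim v$ if $u\lesssim v\lesssim u$. Constants may depend on the dimensions and on the fixed parameters introduced below. They never depend on $N$, the range $q$, the noise level $\varepsilon$ or the placement of links.

Three scalings recur:

$$
S_d=\begin{cases}N&d=1\\ \log N&d=2\\ 1&d\ge3,\end{cases}\qquad
\Phi_d=\begin{cases}N\log N&d=1\\ \log^2 N&d=2\\ 1&d\ge3,\end{cases}\qquad
\Psi_d=\begin{cases}L^{4-d}&d\le3\\ \log N&d=4\\ 1&d\ge5.\end{cases}
$$

Wavenumbers $n\in\mathbb Z_L^d$ are represented in $(-L/2,L/2]^d$, and $\theta=2\pi n/L$. The standard lattice sums [2, 3] are

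$$
\sum_{n\ne0}|\theta|^{-2}\sim NS_d,\qquad \sum_{n\ne0}|\theta|^{-4}\sim N\Psi_d. \tag{1}
$$

### 2.2 System dynamics

We consider one of the decoupled coordinates of the system in [1]:

$$
\dot x=v,\qquad \dot v=-Kx-Dv+z+w,\qquad \dot z=-Mz-c\,(v+\varepsilon\eta). \tag{2}
$$

Here $w$ and $\eta$ are independent standard white noises in $\mathbb R^N$, and $c>0$ is a fixed integral gain. In the notation of [1], $K=-F$, $D=-G$, $M=-A$ and $c=c_o$.

**Assumption 1 (Physical layer).** $K$ and $D$ are symmetric and spatially invariant, with Fourier symbols $\hat K(\theta)\sim|\theta|^2$ and $\hat D(\theta)\sim1$.

This covers the plants of [1], by Lemma 4 there.

### 2.3 The communication layer

**Assumption 2 (Bounded gains).** $M$ is the Laplacian of a connected undirected graph on the $N$ nodes. Its gains $a_{kl}\ge0$ satisfy $\sum_la_{kl}\le\bar a$ for a fixed $\bar a$.

Both assumptions hold throughout. The *range* of a layer is the largest Euclidean distance on the torus spanned by a link.

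**Definition 1 (Relabeled lattice).** A relabeled lattice is a layer $M=aP\Lambda P^T$, where $a>0$ is fixed and $P$ is a permutation matrix. It is *aligned* if $P=I$. For $q$ coprime to $L$, the relabeling $k\mapsto qk$ gives the *$q$-stretched lattice*, in which node $k$ communicates with $k\pm qe_1,\dots,k\pm qe_d$.

Our lower bounds apply to a larger class.

**Definition 2 (Layer dimension).** A family of layers has dimension at most $m$ if, for a fixed $\kappa>0$,
$$\operatorname{Tr}e^{-sM}\ge\kappa Ns^{-m/2}\quad\text{for all }s\ge1,$$
where $\operatorname{Tr}$ is the trace on $\mathbb R^N$.

**Lemma 1.** *Spatially invariant layers with at most $2m+1$ neighbors per node have dimension at most $m$. Relabeled lattices have dimension at most $d$. Layers of maximum degree two have dimension at most one. Layers of bounded degree and bounded genus have dimension at most two.*

*Proof.* See the Appendix. ∎

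## 3. Performance of aligned vs. rewired integral control

Following [1], performance is measured by the per-site variances of the global and the local error,

$$
V_N=\frac1N\lim_{t\to\infty}\mathbb E\,|x-\bar x\mathbf 1|^2,\qquad W_N=\frac1N\lim_{t\to\infty}\mathbb E\,x^T\Lambda x,
$$

where $\bar x$ is the network average. Each is the sum of a contribution from $w$ and one from $\eta$, which we mark by superscripts. Static feedback ($z=0$) gives $V_N\sim S_d$ and $W_N\sim1$.

**Table 1.** Scalings of the noise contributions. Row (ii) is attained for the pairs $(L,q)$ of Result 2(ii). For $d=1$, row (iii) is attained for the sizes in Remark 1. Row (v) holds in the sense of Result 4.

| Communication layer | $W_N^\eta/\varepsilon^2$ | $V_N^\eta/\varepsilon^2$ |
|---|---|---|
| (i) Aligned lattice [1] | $S_d$ | $\Psi_d$ |
| (ii) Best relabeled lattice of range at most $q$ | $S_d$ | $\Psi_d/q^2+\Phi_d$ |
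| (iii) Best relabeled lattice | $S_d$ | $\Phi_d$ |
| (iv) Best spatially invariant layer, at most $2m$ neighbors, $m>d$ | $S_m$ | $S_d$ |
| (v) Randomly relabeled lattice | $S_d$ | $N^3$ if $d=1$; $N$ up to logarithms if $d=2$ |

**Result 2 (Optimal rewiring).**

*(i) Every layer of dimension at most $d$ and range at most $q$, spatially invariant or not, satisfies*
$$V_N^\eta\gtrsim\varepsilon^2\left(\Psi_d/q^2+\Phi_d\right).$$

*(ii) Fix $B$. Let $2\le q<L/2$ be coprime to $L$, and suppose that the continued fraction $L/q=[b_0;b_1,\dots,b_r]$ has $b_1,\dots,b_r\le B$. Then the $q$-stretched lattice satisfies*
$$V_N^\eta\sim\varepsilon^2\left(\Psi_d/q^2+\Phi_d\right).$$

*(iii) If $d\ge2$, then for every $L$ some spatially invariant relabeled lattice satisfies $V_N^\eta\sim\varepsilon^2\Phi_d$.*

*Proof.* Part (i) combines Propositions 5 and 8 below. The upper bounds combine Lemma 7 with Propositions 10 and 11. ∎

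**Remark 1.** Let $\mathsf F_j$ be the Fibonacci numbers. Part (ii) applies with $B=2$ to $q=\mathsf F_j$ and $L=t\mathsf F_j+\mathsf F_{j-1}$, for all $j\ge3$ and $t\ge2$. If $b_0$ is bounded too, then $q\sim L$ and the variance has order $\varepsilon^2\Phi_d$. Taking $t=2$ gives the Fibonacci sizes.

By [13], a set of integers $L$ of density one admits a reduced fraction $q/L$ with all partial quotients at most 50. Replacing $q$ by $L-q$ if necessary raises this bound by at most one, so $N\log N$ is attained on all these rings. Zaremba's conjecture [10], for which a proof has been announced [14, 15], gives the same for every ring. We do not rely on it.

**Result 3 (Additional links).** *Fix $m>d$. Every layer of dimension at most $m$ satisfies $V_N^\eta\gtrsim\varepsilon^2S_d$ and $W_N^\eta\gtrsim\varepsilon^2S_m$. For every $L$, some spatially invariant layer with at most $2m$ neighbors per node attains both bounds.*

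*Proof.* Combine Propositions 5, 6, 8 and 11 with Lemma 7. ∎

**Remark 2.** All the constructions are spatially invariant. By Lemma 7, their contributions from $w$ are at most those of static feedback. For fixed $\varepsilon>0$, Results 2 and 3 therefore also give the optimal orders of the total variances.

### 3.1 Limitations due to imprecise wiring

**Result 4 (Random and perturbed rewiring).**

*(i) Let $M=aP\Lambda P^T$ with $P$ uniformly random, and fix $\delta>0$. For large $L$, with probability at least $1-\delta$ and constants depending on $\delta$,*
$$V_N^\eta\sim\varepsilon^2N^3\quad(d=1),\qquad \varepsilon^2\frac{N}{\log^2N}\lesssim V_N^\eta\lesssim\varepsilon^2N\log N\quad(d=2).$$

*(ii) Let $d=1$ and let $M$ be any relabeled ring. Form $M'$ by exchanging the places in the communication ring of two nodes that are at distance at least $N/8$ in both layers. Then*
$$V_N^\eta(M)\,V_N^\eta(M')\gtrsim\varepsilon^4N^4.$$

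*Proof.* See Section 5.3. ∎

In particular, if $M$ has the optimal order $N\log N$, then $M'$ has order at least $N^3/\log N$. Asymptotically, at least half of all node pairs meet the distance condition.

## 4. The $\mathcal H_2$ norm for non-commuting layers

The matrices $K$, $D$ and $M$ preserve $\mathbf 1^\perp$, and the errors depend only on the state components in this subspace. From now on, states, inverses and the trace $\operatorname{tr}$ refer to $\mathbf 1^\perp$, where all three matrices are positive definite.

Without inputs, the energy
$$H=\tfrac12\left(x^TKx+|v|^2+|z|^2/c\right)$$
has derivative $-v^TDv-z^TMz/c$. If $v\equiv z\equiv0$, then $Kx=0$. LaSalle's principle thus shows that the restricted system is asymptotically stable.

Eliminating $v$ and $z$ from (2) gives

$$
\Pi(s)x=(sI+M)w-c\varepsilon\eta,\qquad \Pi(s)=(sI+M)(s^2I+sD+K)+csI. \tag{3}
$$

The closed-loop characteristic polynomial is $\chi=\det\Pi$, and

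$$
NV_N^\eta=c^2\varepsilon^2\|\Pi^{-1}\|_2^2=\frac{c^2\varepsilon^2}{2\pi}\int_{\mathbb R}\|\Pi(i\omega)^{-1}\|_F^2\,d\omega. \tag{4}
$$

The central object is the static gain
$$Z=\Pi(0)^{-1}=K^{-1}M^{-1}.$$
Since $\|K\|$ and $\|M\|$ are bounded,

$$
\operatorname{tr}Z\gtrsim\operatorname{tr}K^{-1}+\operatorname{tr}M^{-1},\qquad \operatorname{tr}K^{-1}\sim NS_d,\qquad \operatorname{tr}M^{-1}\gtrsim N. \tag{5}
$$

### 4.1 Bounds on the global error

**Proposition 5.** *For every layer,*
$$\text{(a)}\quad NV_N^\eta\gtrsim\varepsilon^2\operatorname{tr}Z,\qquad\qquad\text{(b)}\quad NV_N^\eta\gtrsim\varepsilon^2\,\frac{\|Z\|_F^2}{\operatorname{tr}Z}.$$

*Proof.* (a) Choose a constant $C\ge\|MK\|$ such that $\|\Pi(i\omega)-MK\|\le C|\omega|$ for $|\omega|\le1$. Let $\sigma_j$ be the singular values of $MK$. By Weyl's inequality, those of $\Pi(i\omega)$ are at most $\sigma_j+C|\omega|$. Hence

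$$
\|\Pi^{-1}\|_2^2\ge\frac1\pi\sum_j\int_0^1\frac{d\omega}{(\sigma_j+C\omega)^2}=\frac1\pi\sum_j\frac1{\sigma_j(\sigma_j+C)}\ge\frac1{2\pi C}\sum_j\frac1{\sigma_j}.
$$

The last sum is the nuclear norm of $Z$, which is at least $\operatorname{tr}Z$.

(b) Write $\chi(s)=\prod_j(s+s_j)$, with $\operatorname{Re}s_j>0$. The Takenaka–Malmquist functions

$$
\psi_j(s)=\frac{\sqrt{2\operatorname{Re}s_j}}{s+s_j}\prod_{l<j}\frac{s-\bar s_l}{s+s_l}
$$

form an $\mathcal H_2$-orthonormal basis of the strictly proper rational functions with denominator $\chi$ [16]. Every entry $h$ of $\Pi^{-1}$, in an orthonormal basis of $\mathbf 1^\perp$, is such a function. By the Cauchy–Schwarz inequality,

$$
|h(0)|^2\le\|h\|_2^2\sum_j|\psi_j(0)|^2=2\|h\|_2^2\sum_j\operatorname{Re}\frac1{s_j}=2\|h\|_2^2\,\frac{\chi'(0)}{\chi(0)}.
$$

Since $\Pi'(0)=K+MD+cI$, Jacobi's formula and (5) give

$$
\frac{\chi'(0)}{\chi(0)}=\operatorname{tr}\big(Z\,\Pi'(0)\big)=\operatorname{tr}M^{-1}+\operatorname{tr}(K^{-1}D)+c\operatorname{tr}Z\lesssim\operatorname{tr}Z.
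$$

Summing over the entries yields $\|Z\|_F^2\lesssim\|\Pi^{-1}\|_2^2\operatorname{tr}Z$. ∎

If the layers commute, then $Z$ is positive definite and (b) follows from (a). Otherwise $Z$ may be far from normal, and (b) can be much stronger.

### 4.2 Evaluation of the local error

The order of the local error depends only on the communication graph, and not on its placement. For proportional layers this is contained in [4].

**Proposition 6.** *For every layer, $NW_N^\eta\sim\varepsilon^2\operatorname{tr}M^{-1}$.*

*Proof.* Take $w=0$ and $\varepsilon=1$, and work in stationarity. By Assumption 1, $NW_N^\eta\sim X:=\mathbb E\,x^TKx$. Apply Itô's formula in turn to $H$, to $(z+cx)^TM^{-1}(z+cx)$, to $x^Tv+\frac12x^TDx$ and to $v^Tz$. This gives

$$\mathbb E\,v^TDv+c^{-1}\mathbb E\,z^TMz=\tfrac c2(N-1), \tag{6}$$
$$\mathbb E|z|^2+c\,\mathbb E\,x^Tz=\tfrac{c^2}2\operatorname{tr}M^{-1}, \tag{7}$$
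$$\mathbb E\,x^Tz=X-\mathbb E|v|^2, \tag{8}$$
$$\mathbb E|z|^2=\mathbb E\,z^T\big(Kx+(D+M)v\big)+c\,\mathbb E|v|^2. \tag{9}$$

By (6), $\mathbb E|v|^2\lesssim N$. By (7) and (8),

$$\mathbb E|z|^2+cX=\tfrac{c^2}2\operatorname{tr}M^{-1}+c\,\mathbb E|v|^2. \tag{10}$$

Together with (5), this shows $X\lesssim\operatorname{tr}M^{-1}$.

Conversely, Young's inequality in (9) gives $\mathbb E|z|^2\lesssim X+N$. Then (10) implies $\operatorname{tr}M^{-1}\lesssim X+N$. Finally, for $|\omega|\le1$,
$$\|K^{1/2}\Pi(i\omega)^{-1}\|_F^2\ge\operatorname{tr}K/\|\Pi(i\omega)\|^2\gtrsim N.$$
Integrating over these frequencies gives $X\gtrsim N$, which completes the proof. ∎

### 4.3 Spatially invariant layers

For spatially invariant layers, Proposition 5(a) is tight. The following is a consequence of [1, Proposition 5], and we include the short calculation.

**Lemma 7.** *If $M$ is spatially invariant, then $NV_N^\eta\sim\varepsilon^2\operatorname{tr}Z$. Moreover, $V_N^w$ and $W_N^w$ are at most their values under static feedback.*

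*Proof.* At each $\theta\ne0$, the symbol of $\Pi$ is $p=s^3+a_2s^2+a_1s+a_0$, with $a_2=\hat M+\hat D$, $a_1=\hat M\hat D+\hat K+c$ and $a_0=\hat M\hat K$. For a stable cubic,
$$\left\|\frac{\beta_1s+\beta_0}{p}\right\|_2^2=\frac{\beta_1^2a_0+\beta_0^2a_2}{2a_0(a_1a_2-a_0)}.$$
The variances of this mode due to $\eta$ and $w$ are therefore

$$
\frac{c^2\varepsilon^2}{2\rho\hat M\hat K}\quad\text{and}\quad\frac{1-c/\rho}{2\hat K\hat D},\qquad\text{where }\ \rho=c+\hat M\hat D+\frac{\hat K\hat D}{\hat M+\hat D}. \tag{11}
$$

Here $c\le\rho\lesssim1$, and static feedback gives the modal variance $1/(2\hat K\hat D)$. ∎

## 5. Improving scalability by rewiring

### 5.1 Limits that apply to every placement

**Proposition 8.**

*(a) If the layer has dimension at most $d$, then $\operatorname{tr}Z\gtrsim N\Phi_d$.*

*(b) If it has range at most $q$, then $\operatorname{tr}Z\gtrsim N\Psi_d/q^2$.*

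*(c) If it has dimension at most $m$, then $\operatorname{tr}M^{-1}\gtrsim NS_m$ and $\operatorname{tr}Z\gtrsim NS_d$.*

*Proof.* (a) Since $K\preceq C\Lambda$,

$$
\operatorname{tr}Z\gtrsim\operatorname{tr}(\Lambda^{-1}M^{-1})=\int_0^\infty\!\!\int_0^\infty\Big(\operatorname{Tr}\big(e^{-t\Lambda}e^{-sM}\big)-1\Big)\,dt\,ds.
$$

The integrand is the trace on $\mathbf 1^\perp$ of a product of two positive definite matrices, so it is nonnegative.

On $\mathbb R^N$, both exponentials have nonnegative entries. The diagonal entries of $e^{-t\Lambda}$ are equal, and by Lemma 1 they are $\gtrsim t^{-d/2}$ for $t\ge1$. Keeping only diagonal terms, we find a constant $\kappa'>0$ such that

$$
\operatorname{Tr}\big(e^{-t\Lambda}e^{-sM}\big)\ge\sum_k(e^{-t\Lambda})_{kk}(e^{-sM})_{kk}\ge\kappa'N(st)^{-d/2},\qquad s,t\ge1.
$$

The right-hand side is at least 2 when $st\le T:=(\kappa'/2)^{2/d}L^2$. Consequently,

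$$
\frac{\operatorname{tr}Z}N\gtrsim\iint_{s,t\ge1,\ st\le T}(st)^{-d/2}\,dt\,ds=\int_1^Tu^{-d/2}\log u\,du\sim\Phi_d.
$$

(b) For the unit Fourier vector $\phi_\theta(k)=N^{-1/2}e^{i\theta\cdot k}$,

$$
\phi_\theta^*M\phi_\theta=\frac1N\sum_{\{k,l\}}a_{kl}\,|e^{i\theta\cdot k}-e^{i\theta\cdot l}|^2\le\frac{\bar a}2q^2|\theta|^2. \tag{12}
$$

By the Cauchy–Schwarz inequality, $\phi_\theta^*M^{-1}\phi_\theta\ge1/(\phi_\theta^*M\phi_\theta)$. Insert this in $\operatorname{tr}Z=\sum_{\theta\ne0}\phi_\theta^*M^{-1}\phi_\theta/\hat K(\theta)$ and use (1).

(c) With $T=(\kappa N/2)^{2/m}$,
$$\operatorname{tr}M^{-1}=\int_0^\infty(\operatorname{Tr}e^{-sM}-1)\,ds\ge\frac{\kappa N}2\int_1^Ts^{-m/2}\,ds\sim NS_m.$$
The second bound is part of (5). ∎

The proof of (a) explains the extra logarithm relative to static feedback. A time scale $u=st$ can be divided between the two layers in about $\log u$ dyadic ways, and each division contributes.

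### 5.2 From aligned to optimal layers

#### 5.2.1 Stretching the links

Let $L$ and $q$ be as in Result 2(ii). Consider the planar lattice
$$\mathcal Z=\{(u,u')\in\mathbb Z^2:\ u'\equiv qu \bmod L\},$$
which has determinant $L$. Call a point of $\mathcal Z$ *wrapped* if $u'\ne qu$.

**Lemma 9.** *Let $R,R'\le L/2$. If $[-R,R]\times[-R',R']$ contains a wrapped point, then $RR'\ge L/(2B+4)$, and the rectangle contains $\lesssim RR'/L$ points of $\mathcal Z$.*

*Proof.* See the Appendix. ∎

**Proposition 10.** *Under the conditions of Result 2(ii), the $q$-stretched lattice has $\operatorname{tr}Z\lesssim N(\Psi_d/q^2+\Phi_d)$.*

*Proof.* Let $n'$ be the representative of $qn$ in $(-L/2,L/2]^d$. The symbol of $M$ at wavenumber $n$ is $4a\sum_h\sin^2(\pi n'_h/L)\sim|n'|_\infty^2/L^2$. Thus

$$
\frac{\operatorname{tr}Z}N\sim\frac1{L^d}\sum_{n\ne0}\frac{L^4}{|n|_\infty^2\,|n'|_\infty^2}.
$$

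By (1), the terms with $n'=qn$ in $\mathbb Z^d$ contribute $\lesssim\Psi_d/q^2$.

Group the other terms according to $R/2<|n|_\infty\le R$ and $R'/2<|n'|_\infty\le R'$, where $R=2^{-i}L$, $R'=2^{-j}L$ and $i,j\ge1$. For a term in such a group, every pair $(n_h,n_h')$ lies in the rectangle of Lemma 9, and at least one pair is wrapped. A nonempty group therefore has $2^{i+j}\le(2B+4)L$ and contains $\lesssim(2^{-i-j}L)^d$ terms, each of size $\lesssim4^{i+j}$. Writing $l=i+j$, the groups contribute at most a constant times

$$
\sum_{l\ge2:\ 2^l\le(2B+4)L}l\,2^{(2-d)l}\sim\Phi_d. \qquad\blacksquare
$$

#### 5.2.2 Choosing and adding link offsets

**Proposition 11.** *Fix $m\ge\max(d,2)$. For every $L$, there is a spatially invariant layer with at most $2m$ neighbors per node such that $\operatorname{tr}M^{-1}\lesssim NS_m$ and*
$$\operatorname{tr}Z\lesssim\begin{cases}N\Phi_d&m=d\\ NS_d&m>d.\end{cases}$$
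*If $m=d$, this layer is a relabeled lattice.*

*Proof.* Choose $U$ uniformly in $GL_m(\mathbb Z_L)$. Let $g_j\in\mathbb Z_L^d$ consist of the first $d$ entries of row $j$, and set
$$(Mz)_k=a\sum_{j=1}^m\big(2z_k-z_{k+g_j}-z_{k-g_j}\big).$$
The symbol is $\hat M_n\sim|n'|^2/L^2$, where $n'$ represents $U(n,0)$ in $(-L/2,L/2]^m$. For $n\ne0$ we have $n'\ne0$, so the layer is connected and $\hat M_n\gtrsim L^{-2}$. If $m=d$, the $g_j$ form a basis of $\mathbb Z_L^d$, so the layer is a relabeled lattice.

Let $n\ne0$ have additive order $\ell$. Since $m\ge2$, Euclid's algorithm takes any element of order $\ell$ in $\mathbb Z_L^m$ to $(L/\ell,0,\dots,0)$ by invertible row operations. Hence $n'$ is uniform over the elements of order $\ell$. Their number is
$$\ell^m\prod_{p\mid\ell,\ p\text{ prime}}(1-p^{-m})\ge\ell^m/\zeta(2).$$
Each equals $(L/\ell)u$ for a nonzero integer vector $u$, and $\hat M_n\le\tau$ requires $|u|\lesssim\ell\sqrt\tau$. There are $\lesssim(\ell\sqrt\tau)^m$ such vectors, so

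$$
\mathbb P(\hat M_n\le\tau)\lesssim\tau^{m/2}\quad\text{for all }\tau>0. \tag{13}
$$

It follows that $\mathbb E\,\hat M_n^{-1}\lesssim1+\int_1^{CL^2}y^{-m/2}dy\lesssim S_m$. Therefore $\mathbb E\operatorname{tr}M^{-1}\lesssim NS_m$ and $\mathbb E\operatorname{tr}Z\lesssim NS_dS_m$. By Markov's inequality, both traces are at most four times their means with probability at least $1/2$. This settles all cases except $(d,m)=(1,2)$.

In that case, let $\mathcal E$ be the event that $\hat M_n\ge\tau_0/n^2$ for all $n\ne0$. By (13), $\mathbb P(\mathcal E)\ge3/4$ for a small constant $\tau_0$, and $\mathbb E[1_{\mathcal E}\hat M_n^{-1}]\lesssim1+\log|n|$. Thus
$$\mathbb E[1_{\mathcal E}\operatorname{tr}Z]\lesssim N^2\sum_{n\ge1}\frac{1+\log n}{n^2}\lesssim N^2.$$
With probability at least $1/4$, the event $\mathcal E$ occurs and both $1_{\mathcal E}\operatorname{tr}Z$ and $\operatorname{tr}M^{-1}$ are at most four times their means. ∎

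### 5.3 Random and perturbed relabelings

The random layers above commute with $K$. A uniformly random relabeling in general does not, and Proposition 5(b) then takes effect.

*Proof of Result 4(i).* By Proposition 6, every relabeled lattice satisfies $V_N^\eta\lesssim L^2W_N^\eta\lesssim\varepsilon^2L^2S_d$. This gives the upper bounds.

The average of $P\Lambda^{-1}P^T$ commutes with all permutations, so it is a multiple of the identity on $\mathbf 1^\perp$. Hence
$$\mathbb E\operatorname{tr}Z=\frac{\operatorname{tr}K^{-1}\operatorname{tr}\Lambda^{-1}}{a(N-1)}\sim NS_d^2.$$
By Markov's inequality, $\operatorname{tr}Z\lesssim NS_d^2$ with probability at least $1-\delta/2$.

Let $\phi(k)=\sqrt{2/N}\cos(2\pi k_1/L)$. The unit vectors $\phi$ and $P\phi$ are eigenvectors of $K$ and $M$, respectively, with eigenvalues of order $L^{-2}$. Therefore
$$\|Z\|_F\ge|\phi^TZP\phi|\gtrsim L^4\,|\phi^TP\phi|.$$
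The vector $\phi$ has mean zero and entries bounded by $\sqrt{2/N}$. For such vectors, the combinatorial central limit theorem [17] states that $\sqrt{N-1}\,\phi^TP\phi$ converges in law to a standard normal variable. Thus $\|Z\|_F^2\gtrsim L^8/N$ with probability at least $1-\delta/2$ for large $L$.

When both events occur, Proposition 5(b) gives $V_N^\eta\gtrsim\varepsilon^2L^8/(N^3S_d^2)$. This equals $\varepsilon^2N^3$ for $d=1$ and $\varepsilon^2N/\log^2N$ for $d=2$. ∎

*Proof of Result 4(ii).* Let $k,l$ be the two nodes and $u=e_k-e_l\in\mathbb R^N$. Their transposition is $J=I-uu^T$, and $M'=JMJ$. With $Z'=K^{-1}M'^{-1}$,
$$Z-Z'J=(K^{-1}u)(M^{-1}u)^T.$$
By the distance condition, the inner product of $u$ with the lowest complex Fourier vector of either ring has modulus at least $2\sin(\pi/8)/\sqrt N$. The corresponding eigenvalues have order $N^{-2}$. Hence $|K^{-1}u|$ and $|M^{-1}u|$ are both $\gtrsim N^{3/2}$, and
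$$\|Z\|_F+\|Z'\|_F\gtrsim N^3.$$
The statement is symmetric in $M$ and $M'$, so we may assume $\|Z'\|_F\gtrsim N^3$. Next,

$$
\operatorname{tr}Z'=\|K^{-1/2}JM^{-1/2}\|_F^2\le2\operatorname{tr}Z+2\,(u^TK^{-1}u)(u^TM^{-1}u).
$$

Effective resistances in a unit ring are at most $N/4$, so the last term is $\lesssim N^2$. By (5), it follows that $\operatorname{tr}Z'\lesssim\operatorname{tr}Z$. Proposition 5 now gives $NV_N^\eta(M)\gtrsim\varepsilon^2\operatorname{tr}Z$ and $NV_N^\eta(M')\gtrsim\varepsilon^2N^6/\operatorname{tr}Z$. Multiplying these proves the claim. ∎

### 5.4 Implications for distributed integral control

*Connectivity.* For $d\le3$, Results 2(iii) and 3, together with Proposition 6, recover both static scalings with six neighbors per node and fixed gains. No spatially invariant layer with fewer neighbors does so, since it has dimension at most two and hence $W_N^\eta\gtrsim\varepsilon^2\log N$. The growing connectivity proposed in [1] is therefore unnecessary.

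*Link length.* Long links, on the other hand, cannot be avoided under Assumption 2. By Propositions 5(a) and 8(b), a bounded global error requires $q\gtrsim\sqrt L$ for $d=3$ and $q\gtrsim\sqrt{\log L}$ for $d=4$. Stretched lattices meet these thresholds along sizes from Remark 1.

On a ring, let $\bar\ell=N^{-1}\sum_{\{k,l\}} a_{kl}\operatorname{dist}(k,l)$ be the weighted link length per node. At $\theta=2\pi/N$, the identity in (12) gives $\phi_\theta^*M\phi_\theta\lesssim\bar\ell/N$, and so $V_N^\eta\gtrsim\varepsilon^2N^2/\bar\ell$. The static scaling thus requires $\bar\ell\gtrsim N$. The layers of Result 3 have this minimal order, whereas a full window of width $N^{2/3}$ with unit gains has $\bar\ell\sim N^{4/3}$.

*Expanders.* If the layer is allowed to have a spectral gap, so that $M\succeq\mu I$ on $\mathbf 1^\perp$ for a fixed $\mu>0$, then its placement does not affect the scaling. To see this, take $w=0$, $\varepsilon=1$ and $\xi=z+cx+M(v+Dx)$, which satisfies $\dot\xi=-MKx-c\eta$. Stationarity of $\xi^TM^{-1}K^{-1}M^{-1}\xi$ and of $|x|^2$ gives

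$$
\mathbb E\big[x^TDx+c\,x^TM^{-1}x+x^TM^{-1}z\big]=\tfrac{c^2}2\operatorname{tr}(K^{-1}M^{-2})\lesssim NS_d.
$$

The last two terms on the left sum to at least $-z^TM^{-1}z/(4c)$, and $\mathbb E\,z^TM^{-1}z\lesssim N$ by (6). Hence $V_N^\eta\sim\varepsilon^2S_d$. This extends observation c in [1, Section 5.1] to non-commuting layers. Results 2 and 3 describe what is possible without such a gap.

## 6. Numerical example

Consider a ring of $N=89$ vehicles with $K=\Lambda$, $D=I$ and $a=c=1$. With the aligned layer, the two modes $n=\pm1$ in (11) alone give $V_N^\eta>448\,\varepsilon^2$.

Now let each vehicle communicate with the two vehicles 34 places away. Since $\rho\ge1$,

$$
V_N^\eta\le\frac{\varepsilon^2}{32\cdot89}\sum_{n=1}^{88}\frac1{\sin^2(\pi n/89)\,\sin^2(34\pi n/89)}=\frac{9792}{2848}\,\varepsilon^2<3.44\,\varepsilon^2.
$$

Exact formulas for sums of this type are given in [9]. The noise contribution falls by a factor of more than 130, with the same gains and the same number of links. In both designs, the contribution from $w$ is below the static value $(N^2-1)/(24N)\approx3.71$.

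## 7. Discussion

### 7.1 Control design for a given network

Rewiring leaves the control law unchanged, so it retains the elimination of stationary errors and load sharing. It need not retain the bounded value of $V_N^w$ that the aligned controller has, and the aligned layer may therefore be preferable when $\varepsilon$ is very small for the size at hand. As in [1], communication is modeled as instantaneous and exact. The links are chosen with knowledge of $L$, which agrees with the observation in [1] that tuning requires global information.

### 7.2 Heterogeneity and open questions

By Lemma 1, the bound $N\log N$ covers every communication ring or path with heterogeneous bounded gains over a physical ring. Likewise, the bound $\log^2N$ covers every bounded-degree planar layer over a two-dimensional torus.

The constructions do use spatial invariance of the physical layer, and Result 4(ii) suggests that robustness to heterogeneity should not be taken for granted. We have not determined the optimal rewiring of heterogeneous physical networks, the optimum for every pair $(L,q)$, or the exact order under random relabeling for $d\ge2$.

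## Appendix

### Proof of Lemma 1

For a spatially invariant layer, $N^{-1}\operatorname{Tr}e^{-sM}$ is the return probability of a continuous-time random walk. This walk is a sum of independent walks, one for each offset pair $\{g,-g\}$.

If $g=-g$, the corresponding walk has made an even number of jumps with probability at least $1/2$. Otherwise, let $\alpha\le\bar a$ be its gain. Its numbers of forward and backward jumps agree with probability
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-2\alpha s(1-\cos y)}\,dy\ge\frac1{2\pi}\int_{-\pi}^\pi e^{-\bar asy^2}\,dy\gtrsim s^{-1/2},\qquad s\ge1.$$
There are at most $m$ pairs of the second kind and at most $2m+1$ of the first, which proves the first claim. The second claim follows because relabeling preserves the spectrum.

Adding links or increasing gains can only increase the eigenvalues of $M$. A connected graph of maximum degree two is contained in a ring on the same nodes, which gives the third claim.

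Finally, Kelner, Lee, Price and Teng [18] proved that the $j$th smallest Laplacian eigenvalue of an $N$-node graph of bounded degree and bounded genus is $O(j/N)$. With bounded gains and $\lambda_1=0$, this gives $\lambda_j(M)\le C(j-1)/N$. Hence $\operatorname{Tr}e^{-sM}\ge\int_0^Ne^{-Csy/N}dy\gtrsim N/s$ for $s\ge1$. ∎

### Proof of Lemma 9

Let $p_i/q_i$ be the convergents of $L/q$, and let $0<|k|<q$. Choose $i$ with $q_i\le|k|<q_{i+1}$. The best approximation property of convergents [19] gives, for every integer $u$,

$$
\Big|\frac{kL}q-u\Big|\ge\Big|\frac{q_iL}q-p_i\Big|\ge\frac1{q_i+q_{i+1}}\ge\frac1{(B+2)|k|}. \tag{14}
$$

A wrapped point in the rectangle has $u'=qu-kL$ with $k\ne0$. Since $|u|,|u'|\le L/2$, we have $|k|\le(q+1)/2<q$ and $|u|\ge|k|L/(2q)$. By (14), $|u'|\ge q/((B+2)|k|)$. Therefore

$$
|uu'|\ge\delta_0L,\qquad\delta_0=\frac1{2B+4}, \tag{15}
$$

which proves the first claim.

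Let $\nu$ be the number of points of $\mathcal Z$ in the rectangle. If they are not collinear, Pick's theorem shows that their convex hull has area at least $L(\nu/2-1)$. Hence
$$\nu\le 8RR'/L+2\le(8+2/\delta_0)\,RR'/L.$$
If they are collinear, they are $0,\pm p,\dots,\pm hp$ for some $p\in\mathcal Z$ and $h\ge1$. The point $p$ is wrapped because one of its multiples is. Applying (15) to $p$ gives $RR'\ge h^2\delta_0L$, and so $\nu=2h+1\le3RR'/(\delta_0L)$. ∎
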